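# Complete Stability Analysis of Controllers for Rough Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) model of a plant describes one unknown function that acts at every time step. The natural guarantee for a controller is the posterior probability that, under this function, all trajectories from a given set stay safe forever and settle in the target region. Existing tools resample the function at every step, truncate the horizon, or give conservative bounds. We show that this probability can be computed to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$, in every fixed dimension and for every Lipschitz policy, if the kernel contains a Matérn term of smoothness below one. The amplitude $\sigma$ of this term may be arbitrarily small, at a cost polynomial in $1/\sigma$. The result rests on a quantitative connecting lemma: outside an event of probability $O(r^\kappa)$, the closed loop has either a stability certificate on a grid of width $r$ or a true counterexample of length $r^{-o(1)}$. We also determine the long-run behavior of individual trajectories.

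**Keywords:** Stability, Learning Control, Gaussian Process, Verification, Connecting Lemma

## 1. Introduction

GP forward models allow controllers to be learned from little data (Deisenroth et al., 2015). Before deploying such a controller, one would like to know whether it is stable. Vinogradska et al. (2017) called for an automated tool that answers this question for a given policy and GP. For the full GP distribution, they computed finite horizon success probabilities and proved convergence to a unique limiting distribution.

Their analysis draws the model error afresh at every step. The resulting Markov chain leaves every bounded set, however good the controller is. In the Bayesian model, the plant is drawn only once, and an infinite horizon guarantee is meaningful. Unfortunately, each sample is then a nonlinear deterministic system, and reachability for such systems is undecidable in general. A system may be stable without admitting a robust certificate, or it may fail only after an enormous time. Any complete tool has to show that these cases carry little posterior mass.

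In this paper, we prove that they do whenever the kernel has a rough component. We assume no contraction, hyperbolicity or stability margin, and the state dimension is arbitrary. A simple grid test is then sound and complete up to a polynomially small probability (Theorem 10), which yields a polynomial time algorithm for the probability of stability (Theorem 11). It follows that stability almost surely implies robustness to persistent disturbances, and that a horizon of $\varepsilon^{-o(1)}$ steps reveals all but $\varepsilon$ of the infinite horizon safety risk.

After reviewing related work and stating the problem, we collect properties of rough GPs in Section 2. Section 3 contains the algorithm and its analysis. Section 4 treats individual trajectories, and Section 5 concludes.

### 1.1 Related Work

Hewing et al. (2020) and Beckers and Hirche (2020) analyze the difference between resampling a GP and iterating one sample. Guarantees for a fixed unknown function have been derived from confidence bounds (Berkenkamp et al., 2017), from finite horizon tubes (Polymenakos et al., 2020) and from posterior samples (Prajapat et al., 2025). These are sufficient conditions. They do not bound the probability that a stable closed loop goes uncertified.

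In verification, reachability is undecidable already for piecewise affine maps of the plane (Koiran et al., 1994). It becomes decidable for systems that are *assumed* to be robust (Fränzle, 1999; Asarin and Bouajjani, 2001). Blanc and Bournez (2023) and Blanc (2026) study its complexity under such assumptions. We prove that robustness holds, with a polynomial margin. Braverman et al. (2012) show that noise drawn independently at every step makes invariant measures computable. Our perturbation is static, so the result is a smoothed analysis in the spirit of Spielman and Teng (2004). Bonatti and Crovisier (2004) turn pseudo-orbits into orbits for $C^1$-generic diffeomorphisms. Their genericity is that of Baire category, which gives no probability bound.

The grid test itself is classical (see Kalies et al., 2005). The pivotality comparison in Lemma 9 is modeled on Aizenman and Grimmett (1991), and its volume estimate follows the mean porosity method of Koskela and Rohde (1997). Section 4 combines moment estimates for local times (Pitt, 1978) with the method of Lasota and Yorke (1973).

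### 1.2 Problem Statement

We consider the system
$$x^{(t+1)}=g(x^{(t)}),\qquad g(x)=f(x,\pi(x)),$$
with a Lipschitz policy $\pi\colon\mathbb R^D\to\mathbb R^F$. The function $f$ is drawn once. Its outputs are independent GPs with Lipschitz prior means, conditioned on finitely many observations with noise variance $\sigma_n^2>0$. Each output has a kernel
$$k=k_0+\sigma^2k_1,\qquad 0<\sigma\le1. \tag{1}$$

The term $k_0$ satisfies $k_0(z,z)-2k_0(z,z')+k_0(z',z')\le C|z-z'|^2$. It may be squared exponential, linear, Matérn of smoothness above one, or zero. The term $k_1$ is stationary on $\mathbb R^d$, $d=D+F$, with spectral density comparable to $(1+|\omega|)^{-d-2\nu}$, where $0<\nu<1$ is common to all outputs. Examples are the Matérn-$\nu$ kernel and the powered exponential kernel with exponent $2\nu<2$.

Our goal is to compute the probability that a given set of starting states is a stability region of $g$.

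## 2. Preliminaries

Throughout, $|\cdot|$ is the maximum norm and $B(x,s)$ is the closed ball in this norm. Cubes are closed, and $|I|$ is the side length of $I$. The modulus of continuity of a function $h$ is $\omega_h$.

### 2.1 Rough Gaussian Processes

Fix a smooth $\chi\colon\mathbb R^D\to[0,1]$ that equals one on $B(0,1)$ and is supported in the interior of $B(0,2)$. Let $\chi_{x,s}(y)=\chi((y-x)/s)$.

**Definition 1** *A continuous Gaussian field $g\colon\mathbb R^D\to\mathbb R^D$ with mean $m$ and Cameron–Martin space $(\mathcal H,\|\cdot\|)$ is* $(\nu,\Gamma)$-rough *if the following hold.*

*(R1) We have $\omega_m(s)\le\Gamma s^\nu$ for $s\le1$, and $\sum_{j\ge0}4^{j\nu}\omega_h(2^{-j})^2\le\Gamma^2\|h\|^2$ for all $h\in\mathcal H$.*

*(R2) If finitely many balls $B(x_i,2s_i)$ with $s_i\le1$ have disjoint interiors, then for all $v_i\in\mathbb R^D$ and $a_i\in\mathbb R$, the function*
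$$h(y)=\sum_i s_i^\nu\,\chi_{x_i,s_i}(y)\Big(v_i+a_i\frac{y-x_i}{s_i}\Big)$$
*lies in $\mathcal H$ and satisfies $\|h\|^2\le\Gamma^2\sum_i(|v_i|^2+a_i^2)$.*

**Lemma 2** *In the setting of Section 1.2, let $b$ be the largest power of two with $b^{1-\nu}\le\sigma$. Then $x\mapsto g(bx)/b$ is $(\nu,\Gamma)$-rough. The constant $\Gamma$ is independent of $\sigma$ and depends on $\pi$ only through its Lipschitz constant.*

**Proof** We treat each output separately. The posterior Cameron–Martin space is the reproducing kernel space of $k$, with squared norm $\|h\|_k^2+\sigma_n^{-2}\sum_ih(z^i)^2$, where the $z^i$ are the training inputs. The posterior mean solves a ridge regression problem. It therefore differs from the prior mean by a function whose $k$-norm is bounded independently of $\sigma$.

If $\|h\|_k\le1$, then $h=h_0+\sigma h_1$, where $h_0$ is $C$-Lipschitz and $h_1$ has norm at most $C$ in the Sobolev space $H^{\nu+d/2}$. Let $c_l$ be the Sobolev norm of the $l$-th dyadic frequency block of $h_1$. By Cauchy–Schwarz, this block is bounded by $C2^{-l\nu}c_l$ and its gradient by $C2^{l(1-\nu)}c_l$. Hence
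$$2^{j\nu}\omega_{h_1}(2^{-j})\le C\sum_l2^{-\min(\nu,1-\nu)|j-l|}c_l,$$
which is bounded in $\ell^2$ by Young's inequality. Rescaling preserves Lipschitz constants, and it multiplies this bound for $\sigma h_1$ by $b^{\nu-1}\le2/\sigma$. Composing with $x\mapsto(x,\pi(x))$ gives (R1).

For (R2), extend the $i$-th summand of $h$ to $\mathbb R^d$ by multiplying it with a cutoff in the control variable, of width $Cs_i$ around $\pi(x_i)$. For large $C$, this does not change its values on the graph of $\pi$. The supports are disjoint, so for integers $q\ge0$ the extension has squared $H^q$-norm at most
$$C_q\sum_is_i^{2\nu+d-2q}(|v_i|^2+a_i^2).$$
Interpolation gives the same bound for $q=\nu+d/2$. Undoing the rescaling replaces $s_i$ by $bs_i$ and adds a factor $b^{1-\nu}\le\sigma$, so the $k$-norm is bounded as required. The data term is controlled by the supremum norm. ■

From now on, $g$ is any $(\nu,\Gamma)$-rough field. Constants $c,C>0$ depend only on $D,\nu,\Gamma$ and on the exponents named in the statement at hand.

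### 2.2 Gaussian Tools

We use three standard facts (Bogachev, 1998).

*Shifts.* If $0<\|h\|\le1$, the Cameron–Martin formula gives, for every Borel set $E$,
$$\mathrm P\{g\in E\}\le e^2\,\mathrm P\{g\in E+h\}+e^{-1/(2\|h\|^2)}. \tag{2}$$
Indeed, $\mathrm P\{g\in E+h\}=\mathrm E[1_E(g)e^{-\hat h-\|h\|^2/2}]$ with $\hat h\sim\mathcal N(0,\|h\|^2)$, and we restrict to $\hat h\le1$.

*Splitting.* If $\|\sum a_ih_i\|^2\le\sum a_i^2$ for all $a$, we can realize $g$ as
$$g=g^0+\sum_i\xi_ih_i. \tag{3}$$
Here the $\xi_i$ are independent standard normal variables, and $g^0$ is a continuous Gaussian field independent of them. It has the same mean as $g$ and a smaller covariance, so it satisfies (R1).

*Concentration.* Let $g'$ be a continuous Gaussian field satisfying (R1), and let $J_1,\dots,J_\ell$ be dyadic cubes of distinct side lengths at most one. Set $Y^2=\sum_i|J_i|^{-2\nu}(\operatorname{diam}g'(J_i))^2$. Dudley's bound gives $\mathrm EY^2\le C\ell$. By (R1), $Y$ is $\Gamma$-Lipschitz along the Cameron–Martin space. Thus
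$$\mathrm P\{Y>C\sqrt\ell+u\}\le e^{-u^2/(2\Gamma^2)}. \tag{4}$$

### 2.3 Images of Small Cubes

A cube $I$ is *$L$-fat* if $g(I)$ has diameter at most $L|I|^\nu$ and contains a ball of radius $|I|^\nu/L$. A *chain* is a sequence of dyadic cubes of side at most one, each a child of the previous one.

**Lemma 3** *For every $\Theta>0$ there is $L\ge1$ such that, for every chain $I_1\supset\dots\supset I_\ell$, at least half of its cubes are $L$-fat with probability at least $1-Le^{-\Theta\ell}$.*

**Proof** By (4), there is $H$ with the following property. For any field and cubes as in (4), outside an event of probability $e^{-\Theta\ell}$, at most $\ell/8$ of the cubes satisfy $\operatorname{diam}g'(J)>H|J|^\nu$.

In each $I_i$, choose a child other than $I_{i+1}$ and divide it into $n$ equal dyadic cubes. The $n\ell$ small cubes have disjoint interiors. For each of them, $J=B(x,2s)$, let
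$$h_J(y)=\Gamma^{-1}s^{\nu-1}\chi_{x,s}(y)(y-x).$$
By (R2), we may split $g=g^0+\sum_J\xi_Jh_J$. Call $J$ *calm* if $\operatorname{diam}g^0(J)\le H|J|^\nu$. We apply the property above $n$ times. Outside an event of probability $ne^{-\Theta\ell}$, at most $n\ell/8$ small cubes are not calm. Then at most $\ell/4$ indices $i$ have fewer than $n/2$ calm cubes.

Suppose that $J$ is calm and $\xi_J\ge8\Gamma H$. On $B(x,s)$ we have $g(y)=g^0(x)+\lambda(y-x)+e(y)$, with $\lambda s\ge2H|J|^\nu$ and $|e|\le H|J|^\nu$. For $|w|\le H|J|^\nu$, the map $y\mapsto x+(w-e(y))/\lambda$ sends $B(x,s)$ into itself. By Brouwer's theorem it has a fixed point, at which $g=g^0(x)+w$. So $g(J)$ contains a ball of radius $H|J|^\nu$.

Given $g^0$, an index with at least $n/2$ calm cubes has no such $J$ with probability at most $q=\mathrm P\{\xi_J<8\Gamma H\}^{n/2}$. These events are independent. More than $\ell/8$ of them occur with probability at most $2^\ell q^{\ell/8}$, which is below $e^{-\Theta\ell}$ for a large constant $n$. Finally, outside an event of probability $e^{-\Theta\ell}$, at most $\ell/8$ indices have $\operatorname{diam}g(I_i)>H|I_i|^\nu$. We have discarded at most $\ell/2$ indices, and the other cubes are $L$-fat for a large constant $L$. ■

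Let $r$ be a small power of two. A quantity is *negligible* if it is $O(r^n)$ for every $n$. An event has *overwhelming probability* if the probability of its complement is negligible.

We call $g$ *$\gamma$-regular* if, whenever $|x|\le2/r$ and $r^{2/\nu}\le s\le1$, the set $g(B(x,s))$ has diameter at most $r^{-\gamma}s^\nu$ and contains a ball of radius $r^\gamma s^\nu$.

**Lemma 4** *For every $\gamma>0$, the field $g$ is $\gamma$-regular with overwhelming probability.*

**Proof** Each such ball contains a dyadic cube with side in $(s/2,s]$ and is covered by boundedly many of them. Only polynomially many cubes in $1/r$ occur. For the diameter, apply (4) with $\ell=1$. For the inner ball, apply Lemma 3 to a chain of length $\lceil\frac\gamma2\log_2(1/r)\rceil$ starting at the cube, with $\Theta$ arbitrarily large. ■

## 3. Stability of Sampled GP Dynamics

In this section, we define the stability notion, describe the algorithm and prove its correctness. We then draw consequences for robustness and finite horizons.

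### 3.1 Stability Notion

A *specification* $(X_0,X,Q)$ consists of a starting set $X_0$, a safe set $X$ and a target region $Q$. The set $X_0$ is a finite union of dyadic cubes of side $r_0$, and $X,Q$ are interiors of such unions. We assume $X_0,Q\subseteq X\subseteq[-\Lambda,\Lambda]^D$ for an integer $\Lambda\ge1$, and $\partial X_0\cap\partial Q=\emptyset$.

**Definition 5** *The set $X_0$ is a* stability region *of $g$ if every trajectory starting in $X_0$ lies in $X$ at all times and in $Q$ at all sufficiently large times. We denote the probability of this event by $p_{\rm stab}$.*

The choice $Q=X$ gives infinite horizon safety. Theorem 10 will show that the event agrees with a Borel event up to a null set.

### 3.2 Algorithm Sketch

Let $r\le\min(1,r_0)$ be a power of two. *Cells* are the dyadic cubes of side $r$. A cell disjoint from $X$ is an *exit cell*, and all other cells are *inner*. A point $x$ *finds* a cell $J$ if $\operatorname{dist}(g(x),J)\le r$. The graph $G_r$ has an edge from an inner cell $I$ to every cell found by a point of $I$.

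The field *passes the test at resolution $r$* if two conditions hold. First, no exit cell is reachable from the cells of $X_0$. Second, no reachable cell disjoint from $Q$ lies on a cycle.

The test is sound, even under disturbances. A sequence with $x^{(0)}\in X_0$ and $|x^{(t+1)}-g(x^{(t)})|\le r$ follows a walk in $G_r$. We can represent its states outside $X$ by exit cells, and its states outside $Q$ by cells disjoint from $Q$. If $g$ passes, the sequence therefore stays in $X$ and is outside $Q$ only finitely often.

> **Algorithm 1** Probability that $X_0$ is a stability region
>
> **Input:** dynamics GP $f$, policy $\pi$, specification $(X_0,X,Q)$, resolution $r$, sample size $n$
> **Output:** estimate of $p_{\rm stab}$
>
> 1. Let $\zeta$ be the power of two in $[r^{2/\nu},2r^{2/\nu})$.
> 2. Draw $n$ independent joint samples of $g$ on the grid $\overline X\cap\zeta\mathbb Z^D$.
> 3. For each sample, run the test using only the edges found by grid points.
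> 4. Return the fraction of samples that pass.

The difficulty is completeness. A failed test provides only a walk that may jump at every step and may have length of order $r^{-D}$. We have to replace it by the following object.

**Definition 6** *An* itinerary *of length $l\ge1$ and scale $s\le r_0$ is a sequence $I_0,\dots,I_l$ of dyadic cubes of side $s$. Its* sources *$I_0,\dots,I_{l-1}$ are pairwise disjoint subsets of $\overline X$, with $I_0\subseteq X_0$. Moreover, either $I_l\cap X=\emptyset$, or $I_l=I_i$ for some $i<l$ and one of $I_i,\dots,I_{l-1}$ is disjoint from $Q$. Step $t$ is* tight *if $g(I_t)\supseteq I_{t+1}$. A* counterexample *is an itinerary all of whose steps are tight.*

A counterexample disproves stability. By taking successive preimages and using compactness, we obtain a trajectory that follows it, with the cycle repeated forever if there is one.

### 3.3 Correctness of the Algorithm

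We first show that shortest walks in $G_r$ have length $r^{-o(1)}$. We then show that the jumps of a short walk can be removed. In Lemmas 7 and 9, we assume $\Lambda\le1/r$.

#### 3.3.1 Walks Are Short

Run a breadth-first search from an inner cell. Let $A_t$ be the set of cells reached in at most $t$ steps, with $A_{-1}=\emptyset$, and let $\Delta_t=A_t\setminus A_{t-1}$. We use the same symbol for a set of cells and its union. Let $\tau$ be the first $t$ for which $\Delta_t$ is empty or contains an exit cell. The sets $\Delta_t$ with $t<\tau$ are the *layers*.

**Lemma 7** *For every $\eta>0$, with overwhelming probability, $\tau\le\Lambda^Dr^{-\eta}$ for every starting cell.*

The idea is that the search cannot return to one neighborhood very often. Each return offers a chance to finish a piece of that neighborhood by a small change of $g$, and these chances cannot all be missed.

**Proof** By a union bound, we may fix the starting cell. Let $K(s)$ be the largest number of layers that meet one ball of radius $s$. We prove by induction on $j$ that
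$$\text{for every }\gamma>0,\quad K(r^{\nu^j})\le r^{-\gamma}\quad\text{with overwhelming probability.} \tag{5}$$
This suffices, because $\tau\le C(\Lambda/s)^DK(s)$ and we can take $D\nu^j<\eta/2$. For $j=0$, we have $K(r)\le4^D$.

Assume (5) for $j$. Fix $\gamma>0$ small in terms of $j$ and $\nu$, let $r$ be small, and set
$$R=r^{\nu^j},\quad k=\lfloor r^{-\gamma}\rfloor,\quad\rho=r^{2\gamma}R,\quad\delta=r^{2\gamma}\rho^\nu,\quad\beta=r^{(3j+3)\gamma}\delta/4.$$
Then $\delta\ge8r$ and $3(k+1)\rho\le R/2$. The event $\mathcal K=\{K(R)\le k\}$ has overwhelming probability. A *tile* is a cube of the grid of side $\beta/2$. We will show $K(R^\nu)\le r^{-O(\gamma)}$, with an implied constant that depends only on $D,\nu,j$. As $\gamma$ is arbitrary, this gives (5) for $j+1$.

*Step 1: The explored set is thick.* Suppose that $g$ is $\gamma$-regular. We claim that for $i\le j$, $i\le t<\tau$, $x\in\Delta_t$ and $0<s\le r^{\nu^i}$, the set $A_t\cap B(x,s)$ contains a ball of radius $r^{(3i+1)\gamma}s$.

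If $s\le4r$, the cell of $x$ provides a ball of radius $s/8$. This covers $i=0$. Otherwise, take $x'\in\Delta_{t-1}$ with $|g(x')-x|\le2r$, and define $s'$ by $r^{-\gamma}(s')^\nu=s/2$. Then $s'\le r^{\nu^{i-1}}$. By induction on $i$, the set $A_{t-1}\cap B(x',s')$ contains a ball of radius $r^{(3i-2)\gamma}s'$. By regularity, the image of this ball lies in $A_t\cap B(x,s)$ and contains a ball of radius $r^{3i\gamma}s/2$. The claim follows.

We apply the claim with $i=j$ and $s=(r^\gamma\delta/4)^{1/\nu}\le\rho/2$, and use regularity once more. For $j\le t<\tau$ and $y\in\Delta_t$, this gives a point $z'$ with
$$B(z',\beta)\subseteq g\big(A_t\cap B(y,\rho/2)\big),\qquad|z'-g(y)|\le\delta/4. \tag{6}$$

The earlier layers are small. Since $\operatorname{diam}\Delta_{t+1}\le r^{-\gamma}(\operatorname{diam}\Delta_t)^\nu+4r$, each layer with $t<j$ has diameter at most $r^{\nu^t-2t\gamma}\le R$.

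*Step 2: Chances.* Fix one of the $3^D$ cosets $\mathcal P$ of $3R\mathbb Z^D$ in $R\mathbb Z^D$. The balls $B(p,R)$ with $p\in\mathcal P$ are disjoint. We process each layer $\Delta_t$ in the following order. First, we add the cells found by its points outside these balls. Then, for each $p$ whose ball meets $\Delta_t$, in a fixed order, we add the cells found by $\Delta_t\cap B(p,R)$. We call this *stage* $(t,p)$. Let $U(t,p)$ be the union of the cells not yet added when the stage begins.

Let $\mathcal M_p$ consist of the functions $v\chi_{c,\rho}$ with
$$c\in\rho\mathbb Z^D,\quad B(c,2\rho)\subseteq B(p,R),\quad v\in\tfrac\beta2\mathbb Z^D,\quad|v|\le(k+1)\delta.$$
This set has at most $N=r^{-O(\gamma)}$ elements. By (R2), each has norm at most $2\Gamma r^\gamma$.

A stage $(t,p)$ is a *chance* for a tile $w$ if $w$ meets $U(t,p)$ and some $h\in\mathcal M_p$ has these two properties:

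(a) For every earlier stage $(t',p)$ and every $y\in\Delta_{t'}\cap\operatorname{supp}h$, both $g(y)$ and $g(y)+h(y)$ are farther than $r$ from $U(t',p)$.

(b) We have $w\subseteq(g+h)(A_t\cap B(p,R))$.

By (a), the searches for $g$ and $g+h$ agree until stage $(t,p)$ begins. By (b), this stage *closes* $w$ for $g+h$, meaning that it adds the last missing cell that meets $w$. In any search, at most one stage closes $w$. Moreover, all earlier chances at points $p'\ne p$ remain chances for $g+h$, since they depend only on the earlier search and on $g$ in $B(p',R)$.

*Step 3: A tile has few chances.* Fix $w$ and let $Z$ be its number of chances. Fix an integer $n\ge0$. Let $E_{p,h}$ be the event that $\mathcal K$ holds and $h$ realizes a chance at $p$ that is preceded by at least $n+k$ chances. On $\mathcal K$, each $p$ has at most $k$ stages. Step 2 therefore gives
$$E_{p,h}+h\subseteq\{Z\ge n\text{ and a stage at }p\text{ closes }w\}.$$
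The events on the right are disjoint for distinct $p$. On the other hand, if $\mathcal K$ holds and $Z\ge n+k+k\ell$, then some $E_{p,h}$ occurs for at least $\ell$ distinct points $p$. Summing (2) over the polynomially many relevant pairs $(p,h)$ yields
$$\ell\,\mathrm P\{\mathcal K,\ Z\ge n+k(\ell+1)\}\le e^2N\,\mathrm P\{Z\ge n\}+\text{negligible},$$
uniformly in $n$. We take $\ell=\lceil2e^2N\rceil$ and iterate $k$ times. Then $\mathrm P\{Z\ge k^2(\ell+1)\}$ is at most $2^{-k}$ plus a negligible term.

Thus, with overwhelming probability, every tile within distance one of $X$ has at most $r^{-O(\gamma)}$ chances, for every coset. From now on we assume this event, $\mathcal K$ and $\gamma$-regularity.

*Step 4: Approaching a missing cell creates a chance.* Suppose that $x\in\Delta_t\cap B(p,R/2)$ satisfies $\operatorname{dist}(g(x),U(t,p))\le\delta$, and that $B(p,R)$ meets no layer of index below $j$. We claim that there is a chance at $p$ for a tile within distance $2r^{-\gamma}R^\nu$ of $g(x)$.

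For $1\le i\le k+1$, let $t_i$ be the least $u$ such that
$$\operatorname{dist}(g(y),U(u,p))\le i\delta\quad\text{for some }y\in\Delta_u\cap B(p,R/2+3i\rho). \tag{7}$$
We have $t\ge t_1\ge\dots\ge t_{k+1}$, and at most $k$ layers meet $B(p,R)$. So $t_i=t_{i+1}=u$ for some $i\le k$, and $u\ge j$.

Take $y$ as in (7), a point $z\in U(u,p)$ with $|z-g(y)|\le i\delta$, and a tile $w$ containing $z$. Take $z'$ from (6), applied to $y\in\Delta_u$. Choose $c\in\rho\mathbb Z^D$ within $\rho/2$ of $y$, and $v\in\frac\beta2\mathbb Z^D$ within $\beta/4$ of $z-z'$. Then
$$|v|\le(i+1)\delta-r,\qquad B(c,2\rho)\subseteq B(p,R/2+3(i+1)\rho).$$
Hence $h=v\chi_{c,\rho}$ belongs to $\mathcal M_p$. It satisfies (a) because $t_{i+1}=u$. It satisfies (b) because $h=v$ on $B(y,\rho/2)$ and $w\subseteq B(z'+v,\beta)$. So $(u,p)$ is a chance for $w$. Finally, $|z-g(x)|\le k\delta+r^{-\gamma}R^\nu\le2r^{-\gamma}R^\nu$.

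*Step 5: Counting layers.* Let $W$ be a ball of radius $R^\nu$. Suppose that a layer $\Delta_{t+1}$ meets $W$ at a point $q$. Choose a tile $w'$ containing $q$, and $x\in\Delta_t$ with $|g(x)-q|\le2r$.

If all cells meeting $w'$ belong to $A_{t+1}$, then $w'$ determines $t$. Only $r^{-O(\gamma)}$ tiles meet $W$, which bounds the number of such $t$.

Otherwise, $g(x)$ is within $2r+\beta/2\le\delta$ of a cell outside $A_{t+1}$. Choose $p\in R\mathbb Z^D$ with $x\in B(p,R/2)$, and use its coset. Then $\operatorname{dist}(g(x),U(t,p))\le\delta$. By Step 1, only boundedly many balls $B(p,R)$ meet a layer of index below $j$. By Step 4, every other $p$ that arises carries a chance for one of the $r^{-O(\gamma)}$ tiles within distance $3r^{-\gamma}R^\nu$ of $W$. By Step 3, there are at most $r^{-O(\gamma)}$ such points $p$. Each accounts for at most $k$ values of $t$. Hence $K(R^\nu)\le r^{-O(\gamma)}$. ■

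#### 3.3.2 Jumps Can Be Removed

We need a standard overlap estimate. Here $\theta P$ denotes the cube $P$ dilated by $\theta$ about its center.

**Lemma 8** *Let $\theta\ge1$, and consider cubes $P$ with disjoint interiors and total volume $V$. Then $\Phi=\sum_P1_{\theta P}$ satisfies $\operatorname{vol}\{\Phi\ge n\}\le Ce^{-cn}V$ for $n\ge1$, where $c,C$ depend only on $D$ and $\theta$.*

**Proof** Let $\varphi\ge0$ have uncentered maximal function $\varphi^*$. Then $\int\varphi\Phi\le\theta^D\sum_P\int_P\varphi^*$. For $q\ge2$ with conjugate exponent $q'$, the Hardy–Littlewood inequality gives $\|\varphi^*\|_{q'}\le Cq\|\varphi\|_{q'}$. By duality, $\|\Phi\|_q\le CqV^{1/q}$. Apply Markov's inequality with $q$ a small multiple of $n$, or with $q=2$ if $n$ is bounded. ■

Set $\alpha=(\sqrt\nu-\nu)/2$. Step $t$ of an itinerary of scale $s$ is *loose* if $\operatorname{dist}(g(I_t),I_{t+1})\le s^{\nu+\alpha}$. In particular, tight steps are loose.

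**Lemma 9** *There is $\kappa_0\in(0,1]$ with the following property. For every dyadic $s\le r$ and every integer $M\ge1$, the probability that there is an itinerary of scale $s$ and length at most $M$ with all steps loose, but no counterexample of length at most $M$, is at most $CM^2s^{\kappa_0}$.*

**Proof** We may assume that $s$ is small. All itineraries in this proof have scale $s$ and length at most $M$. Let $\mathcal E_t$ be the event that some itinerary has all steps loose and all steps of index below $t$ tight. It suffices to show
$$\mathrm P(\mathcal E_t\setminus\mathcal E_{t+1})\le CMs^{\kappa_0}\qquad(0\le t<M). \tag{8}$$

Fix $t$ and a dyadic cube $I\subseteq\overline X$ of side $s$. We define three objects.

- $N_I$ is the event that no itinerary with all sources disjoint from $I$ realizes $\mathcal E_{t+1}$.
- $\mathcal T_I$ is the set of cubes $J$ such that some itinerary has $I_t=I$ and $I_{t+1}=J$, tight steps before $t$, and loose steps after $t$. Nothing is required of step $t$.
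- $F_I$ concerns the subcubes $I'\subseteq I$ with $s^{\nu+2\alpha/3}\le|I'|^\nu\le s^{\nu+\alpha/3}$. They form $\ell\ge c\log(1/s)$ dyadic generations. $F_I$ is the event that every chain through these generations has at least $\ell/2$ cubes that are $L$-fat.

There are only $s^{-C}$ such chains in $\overline X$. By Lemma 3, we can fix a constant $L$ such that all the events $F_I$ hold simultaneously with probability at least $1-Cs$.

Let $c_I$ be the center of $I$. By (R2) and (3), we can write $g=g^0+v\chi_{c_I,s/2}$, where $v$ is independent of $g^0$ and has independent centered normal coordinates of standard deviation $\Gamma^{-1}(s/2)^\nu$. The bump equals one on $I$ and vanishes on all cubes of the same grid that are disjoint from $I$. Hence $N_I$, $\mathcal T_I$ and $F_I$ are determined by $g^0$. Given $g^0$, let
$$\mathcal O=\{v:\ g^0(I)+v\supseteq J\text{ for some }J\in\mathcal T_I\},$$
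$$\mathcal N=\{v\notin\mathcal O:\ \operatorname{dist}(g^0(I)+v,J)\le s^{\nu+\alpha}\text{ for some }J\in\mathcal T_I\}.$$
We claim that near misses are much rarer than hits. On $F_I$,
$$\mathrm P\{v\in\mathcal N\mid g^0\}\le Cs^{\kappa_0}\,\mathrm P\{v\in\mathcal O\mid g^0\}+Ce^{-cs^{-\alpha/3}}. \tag{9}$$

Let $v\in\mathcal N$. Choose $x\in I$ and $J\in\mathcal T_I$ with $\operatorname{dist}(g^0(x)+v,J)\le s^{\nu+\alpha}$, and a chain of cubes containing $x$. Let $I'$ be a fat cube of this chain, and put $u=|I'|^\nu$. Then $g^0(I')$ contains a ball $B(z,u/L)$ with $|z-g^0(x)|\le Lu$. Since $s\le s^{\nu+\alpha}\le s^{\alpha/3}u$, we obtain
$$B\big(c_J-z,\,u/(2L)\big)\subseteq\mathcal O,\qquad|c_J-z-v|\le2Lu.$$

Take a Whitney decomposition of the interior of $\mathcal O$, that is, a partition into cubes whose sides are comparable to their distance from the complement. As $v\notin\mathcal O$, a Whitney cube $P$ containing $c_J-z$ has side comparable to $u$, and $v\in\theta P$ for a constant $\theta$. Each $P$ arises from boundedly many generations. So $v$ lies in at least $c\ell$ dilates $\theta P$ with $|P|\le Cu_0$, where $u_0=s^{\nu+\alpha/3}$.

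Let $S$ be a cube of the grid of side $u_0$. Apply Lemma 8 to those Whitney cubes of side at most $Cu_0$ whose dilates meet $S$. They lie in $\theta'S$ for a constant $\theta'$, so
$$\operatorname{vol}(\mathcal N\cap S)\le Cs^{\kappa_0}\operatorname{vol}(\mathcal O\cap\theta'S)$$
for some $\kappa_0\in(0,1]$. If $S$ meets $B(0,s^{\nu-\alpha/6})$, the logarithm of the density of $v$ varies by at most $Cs^{\alpha/6}$ on $\theta'S$. The cubes $\theta'S$ have bounded overlap. Summing over these $S$ and adding the Gaussian tail proves (9).

On $\mathcal E_t\setminus\mathcal E_{t+1}$, the event $N_I\cap\{v\in\mathcal N\}$ occurs for some $I$, namely for source $t$ of an itinerary that realizes $\mathcal E_t$. Call $I$ *pivotal* if $N_I$ holds and $g(I)$ contains a member of $\mathcal T_I$. By (9),
$$\mathrm P(\mathcal E_t\setminus\mathcal E_{t+1})\le Cs^{\kappa_0}\,\mathrm E[\text{number of pivotal cubes}]+Cs.$$
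If a pivotal cube exists, some itinerary realizes $\mathcal E_{t+1}$. Every pivotal cube meets a source of this itinerary. Thus there are at most $3^DM$ pivotal cubes, which proves (8). ■

#### 3.3.3 Completeness of the Test

We can now prove the main result.

**Theorem 10** *Let $g$ be $(\nu,\Gamma)$-rough. There is $\kappa=\kappa(D,\nu,\Gamma)>0$ such that the following holds for every $\eta>0$, every specification and every resolution $r$. With probability at least*
$$1-C_\eta\Lambda^{2D}r^\kappa,$$
*either $g$ passes the test at resolution $r$, or $g$ has a counterexample of length at most $2\Lambda^Dr^{-\eta}$.*

**Proof** Put $\kappa=\kappa_0/2$. We may assume that $\eta\le\kappa_0/4$, that $r$ is small and that $\Lambda\le1/r$. At negligible cost, we also assume the conclusion of Lemma 7 and $(\alpha/2)$-regularity. Let $M=\lfloor2\Lambda^Dr^{-\eta}\rfloor$, and suppose that the test fails. We construct an itinerary of length at most $M$ with all steps loose, at one of two deterministic scales $s\le r$. Lemma 9 then proves the theorem, since $M^2r^{\kappa_0}\le4\Lambda^{2D}r^\kappa$.

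If an exit cell is reachable, Lemma 7 gives a walk $J_0,\dots,J_n$ from $X_0$ to an exit cell, with $n\le M$. Otherwise, a reachable cell disjoint from $Q$ lies on a cycle. We apply Lemma 7 both to a cell of $X_0$ and to this cell. This gives a walk with $n\le M$, $J_n\cap Q=\emptyset$, and $J_{n'}=J_n$ for some $n'<n$. In both cases, choose $x_t\in J_t$ with $|g(x_t)-x_{t+1}|\le2r$. In the cyclic case, take $x_n=x_{n'}$.

Go through $x_n,x_{n-1},\dots,x_1$, and keep a point if it is farther than $r$ from all points kept so far. Every $x_t$ with $t\ge1$ is then within $r$ of a kept point of index $\hat t\ge t$. Let the successor of an index $t<n$ be $\widehat{t+1}$. In the cyclic case, let the successor of $n$ be $\widehat{n'+1}$. Each point that has a successor is mapped within $3r$ of it. From any starting point, the successors lead to $x_n$, and in the cyclic case they close a cycle through $x_n$.

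It remains to separate $x_0$ from the kept points. Put $a=\nu^{-1/2}$, so that $a>1$, $a(\nu+\alpha)<1$ and $a\nu=\nu+2\alpha$.

*Case 1: $x_0$ is farther than $r^a$ from all kept points.* Start at $x_0$, and let $s$ be the power of two in $(r^a/4,r^a/2]$. The jumps are at most $3r\le s^{\nu+\alpha}$.

*Case 2: $|x_0-x_t|\le r^a$ for a kept index $t$.* Let $s=r/4$. If $t<n$, replace $x_t$ and its cell by $x_0$ and $J_0$, keep the successor of $t$, and start there. The points remain more than $r/2$ apart. By regularity, the jumps are at most $3r+r^a+r^{a\nu-\alpha/2}\le s^{\nu+\alpha}$.

If $t=n$, the cells $J_0$ and $J_n$ meet. Since $X_0\subseteq X$, we are in the cyclic case. A common point of the two cells does not lie on both $\partial X_0$ and $\partial Q$. Hence $J_n\subseteq X_0$ or $J_0\cap Q=\emptyset$. In the first situation, start at $x_n$. In the second, make the same replacement as before.

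In all cases, the points used are more than $2s$ apart. For each of them, choose a dyadic cube of side $s$ that contains it and lies in its cell. These cubes are disjoint, and following the successors gives the required itinerary. ■

We measure cost by the number of arithmetic operations, standard normal draws, and evaluations of the prior mean, kernel and policy.

**Theorem 11** *Let $g$ be $(\nu,\Gamma)$-rough and $\varepsilon,\lambda\in(0,1)$. If $r\le c(\varepsilon/\Lambda^{2D})^{1/\kappa}$ and $n\ge2\varepsilon^{-2}\log(2/\lambda)$, then Algorithm 1 returns a value within $\varepsilon$ of $p_{\rm stab}$ with probability at least $1-\lambda$. For the model of Section 1.2, with its other parameters fixed, this accuracy is achieved at a cost polynomial in $1/\varepsilon$, $1/\sigma$, $\Lambda$, $1/r_0$ and $\log(1/\lambda)$.*

**Proof** The algorithm uses a subgraph of $G_r$, so it accepts whenever $g$ passes the test. A stable $g$ has no counterexample. By Theorem 10, the probability that $g$ is stable and rejected is at most $C\Lambda^{2D}r^\kappa$.

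If $g$ is $\frac12$-regular, it varies by at most $r$ on balls of radius $\zeta$. The subgraph then contains all true transitions, so acceptance implies stability. By Lemma 4, the probability of a false acceptance is negligible. Thus the bias is at most $\varepsilon/2$, and Hoeffding's inequality bounds the sampling error.

Joint sampling by Cholesky factorization and the graph searches have cost polynomial in $(\Lambda/\zeta)^D$. For the model of Section 1.2, we first rescale as in Lemma 2. This multiplies $\Lambda$ by at most $2\sigma^{-1/(1-\nu)}$. ■

### 3.4 Robustness and Finite Time Horizons

**Corollary 12** *Let $g$ be $(\nu,\Gamma)$-rough, and fix a specification.*

1. *Almost surely, $g$ either has a counterexample or passes the test at some resolution. The probability that $X_0$ is a stability region, but ceases to be one under some sequence of additive disturbances of size at most $r$, is at most $C\Lambda^{2D}r^\kappa$.*
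2. *The probability that some trajectory from $X_0$ leaves $X$, but none does so within $T$ steps, is $O(T^{-n})$ for every $n$.*

**Proof** The first part follows from Theorem 10 and the soundness of the test under disturbances. For the second, take $Q=X$, so that every counterexample ends outside $X$. For large $T$, choose the smallest dyadic $r$ with $2\Lambda^Dr^{-\eta}\le T$. Theorem 10 bounds the probability by $O(T^{-\kappa/\eta})$, and $\eta$ is arbitrary. ■

## 4. Asymptotic Behavior of Individual Trajectories

So far, we have considered all trajectories from a set at once. In this section, we study a single trajectory. We identify its limiting distribution and show that its safety can be confirmed in finite time.

Let $S=[-\Lambda,\Lambda]^D$. For $\varphi\in L^1(S)$, let $\mathcal L\varphi$ be the restriction to $S$ of the image of the measure $\varphi\,dx$ under $g$.

**Lemma 13** *There are $0<\beta_0<\beta_1<1$ such that, almost surely, $\mathcal L$ is a positive contraction of $L^1(S)$ and maps $C^{\beta_0}(S)$ boundedly into $C^{\beta_1}(S)$.*

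**Proof** Let $I\subseteq S$ be a dyadic cube of side at most one. Let $q$ be even and $x_1,\dots,x_q\in I$ be distinct. Put $d_1=|I|$, $d_i=\min_{j<i}|x_i-x_j|$ for $i>1$, and $e_i=\min_{j\ne i}|x_i-x_j|$.

By (R2) and (3), the covariance of $g(x_i)$ given the earlier values is at least $cd_i^{2\nu}$ times the identity. The joint density $\psi$ of the $q$ values is therefore at most $C_q\prod_id_i^{-\nu D}$. Also by (R2), shifting only the $i$-th value by $v$ has Cameron–Martin norm at most $C|v|e_i^{-\nu}$. A $q$-th derivative of a Gaussian density is bounded by $C_q$ times its maximum times the product of the norms of the directions. Interpolating with the trivial bound, the mixed difference of $\psi$ by $v$ in all $q$ arguments is at most
$$C_q|v|^{q\beta}\prod_id_i^{-\nu D}e_i^{-\nu\beta},\qquad0\le\beta\le1.$$

This is integrable over $I^q$ for a small $\beta\in(0,1)$ that does not depend on $q$. Indeed, $\prod d_i^{-\nu Dp}$ is integrable for $1<p<1/\nu$, as one sees by integrating in reverse order. The nearest neighbor graph is almost everywhere a forest, and each of its edges occurs at most twice among the $e_i$. So $\prod e_i^{-\nu\beta p'}$ is integrable if $2\nu\beta p'<D$, and Hölder's inequality applies.

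Let $\ell_I$ be the density of the image of $1_I\,dx$, initially mollified. Its moments are integrals of $\psi$ and its mixed differences. By scaling, and uniformly in the mollifier,
$$\mathrm E\,\ell_I(y)^q\le C_q|I|^{q(D-\nu D)},\qquad\mathrm E|\ell_I(y+v)-\ell_I(y)|^q\le C_q\big(|v|^\beta|I|^{D-\nu D-\nu\beta}\big)^q.$$
Fix $\nu\beta<\beta_0<\beta_1<\beta$ and a small $\gamma>0$. Kolmogorov's criterion with large $q$ lets us remove the mollifier. Together with (4) and the Borel–Cantelli lemma, it gives an almost surely finite random constant $C$ such that, for all $I$,
$$\|\ell_I\|_{C^{\beta_1}(2S)}\le C|I|^{D-\nu D-\nu\beta-\gamma},\qquad\operatorname{diam}g(I)\le C|I|^{\nu-\gamma}.$$

In particular, the image of $1_S\,dx$ has bounded density on $2S$, so $\mathcal L$ acts on $L^1(S)$. The cubes of side $s$ whose images contain a given $y\in S$ lie in $g^{-1}(B(y,Cs^{\nu-\gamma}))$. Hence there are at most $Cs^{(\nu-\gamma)D-D}$ of them.

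Finally, expand $\varphi\in C^{\beta_0}(S)$ in differences of dyadic averages, $\varphi=\sum_Ia_I1_I$, where $|a_I|\le C\|\varphi\|_{C^{\beta_0}}|I|^{\beta_0}$. The cubes of side $s$ contribute at most $C\|\varphi\|_{C^{\beta_0}}s^{\beta_0-\nu\beta-(D+1)\gamma}$ to $\|\mathcal L\varphi\|_{C^{\beta_1}}$. For small $\gamma$, this is summable over dyadic $s$. ■

**Theorem 14** *Almost surely, $g$ has finitely many invariant probability measures with continuous densities on $S$ such that the following holds for Lebesgue almost every $x^{(0)}\in X$. If the trajectory never leaves $X$, its empirical distribution converges to one of these measures. Moreover, it then enters the interior of a dyadic cube $I\subseteq X$ for which $g$ passes the test for $(I,X,X)$ at some resolution.*

**Proof** Lemma 13 and interpolation give
$$\|\mathcal L\varphi\|_{C^{\beta_1}}\le\tfrac12\|\varphi\|_{C^{\beta_1}}+C\|\varphi\|_{L^1}.$$
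Thus the orbits of Hölder functions are precompact in $L^1$. By the mean ergodic theorem and density, the averages of $\mathcal L^t\varphi$ converge in $L^1$ for every $\varphi\in L^1$. The limit $\Pi\varphi$ satisfies $\|\Pi\varphi\|_{C^{\beta_1}}\le C\|\varphi\|_{L^1}$. So the fixed space of $\mathcal L$ has a compact unit ball and is finite-dimensional. It is closed under absolute values, since $\mathcal L$ is a positive contraction. It is therefore spanned by finitely many mutually singular invariant probability densities, each of which is ergodic.

Let $E$ be the set of points whose trajectories stay in $X$ but equidistribute to none of these measures. It is forward invariant, so $\Pi1_E$ is an invariant density of mass $\operatorname{vol}E$ carried by $E$. By Birkhoff's theorem, each of the ergodic measures gives $E$ mass zero. Hence $\operatorname{vol}E=0$.

Now let a trajectory in $X$ equidistribute to one of the measures, $\mu$. The support of $\mu$ is forward invariant and lies in $\overline X$. As the density is continuous, it is positive on a dyadic cube $I\subseteq X$, whose interior the trajectory enters. A counterexample for $(I,X,X)$ would map part of $I$ onto a whole cube outside $X$, and thus out of $\overline X$. This is impossible. The claim follows from Corollary 12, applied to the countably many cubes $I$. ■

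## 5. Conclusion

We close with a summary and the questions that remain open.

### 5.1 Summary of Contributions

We studied GP dynamics in which the plant is drawn once and then iterated forever. If the kernel has a rough component, stability analysis for this model can be made sound and complete in every dimension. Up to a polynomially small probability, each sample has either a robust certificate or a short counterexample. The infinite horizon probability of stability is therefore computable in polynomial time. In place of the unique limit of the resampled model, each sample has finitely many limiting distributions, which account for almost all of its safe trajectories.

### 5.2 Discussion and Next Steps

The bounds are uniform over policies with a given Lipschitz constant. A policy that maximizes the probability of passing the test is thus nearly optimal for $p_{\rm stab}$ in that class, which suggests using the test as a learning objective.

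The results are theoretical. The exponent $\kappa$ that the proof yields is very small, and the degree of the polynomial grows with the dimension. Theorem 14 gives no rate.

Roughness is essential to the proof, because a cube of side $s$ must be mapped to a set of much larger size $s^\nu$. We prove nothing for a purely squared exponential kernel. Such a kernel becomes admissible after adding an arbitrarily small term as in (1), but the guarantee then refers to the modified model. It would also be useful to treat plants in which some state coordinates, such as positions, follow exactly known dynamics.

## References

M. Aizenman and G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. *Journal of Statistical Physics*, 63, 1991.

E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *Logic in Computer Science*, 2001.

T. Beckers and S. Hirche. Prediction with approximated Gaussian process dynamical models. arXiv:2006.14551, 2020.

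F. Berkenkamp, M. Turchetta, A. Schoellig, and A. Krause. Safe model-based reinforcement learning with stability guarantees. In *Advances in Neural Information Processing Systems*, 2017.

M. Blanc. PSPACE-completeness of the reachability relation of robust dynamical systems. arXiv:2610.26206, 2026.

M. Blanc and O. Bournez. Measuring robustness of dynamical systems. Relating time and space to length and precision. arXiv:2301.12723, 2023.

V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

C. Bonatti and S. Crovisier. Récurrence et généricité. *Inventiones Mathematicae*, 158, 2004.

M. Braverman, A. Grigo, and C. Rojas. Noise vs computational intractability in dynamics. arXiv:1201.0488, 2012.

M. P. Deisenroth, D. Fox, and C. E. Rasmussen. Gaussian processes for data-efficient learning in robotics and control. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37, 2015.

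M. Fränzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. In *Computer Science Logic*, 1999.

L. Hewing, E. Arcari, L. P. Fröhlich, and M. N. Zeilinger. On simulation and trajectory prediction with Gaussian process dynamics. In *Learning for Dynamics and Control*, 2020.

W. D. Kalies, K. Mischaikow, and R. C. A. M. VanderVorst. An algorithmic approach to chain recurrence. *Foundations of Computational Mathematics*, 5, 2005.

P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

P. Koskela and S. Rohde. Hausdorff dimension and mean porosity. *Mathematische Annalen*, 309, 1997.

A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Transactions of the American Mathematical Society*, 186, 1973.

L. D. Pitt. Local times for Gaussian vector fields. *Indiana University Mathematics Journal*, 27, 1978.

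K. Polymenakos, L. Laurenti, A. Patane, J.-P. Calliess, L. Cardelli, M. Kwiatkowska, A. Abate, and S. Roberts. Safety guarantees for iterative predictions with Gaussian processes. In *IEEE Conference on Decision and Control*, 2020.

M. Prajapat, J. Köhler, A. Lahr, A. Krause, and M. N. Zeilinger. Finite-sample-based reachability for safe control with Gaussian process dynamics. arXiv:2505.07594, 2025.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

J. Vinogradska, B. Bischoff, D. Nguyen-Tuong, and J. Peters. Stability of controllers for Gaussian process dynamics. *Journal of Machine Learning Research*, 18:1–37, 2017.
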